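\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\rw}{\rho^{\mathrm{worst}}}
\newcommand{\rc}{\rho_{\mathrm{Ch}}}

\begin{document}

\title{Sharp Limits on the Stability of Learned Step Sizes\\
in Deep-Unfolded Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep-unfolded gradient descent learns $T$ step sizes by minimizing a mean
squared error and then applies them periodically. Takabe and Wadayama bounded
the spectral radius of one period in terms of this loss. We determine how much
minimizing the loss can guarantee. For $n\times n$ matrices of condition number
at most $\kappa$, we give a formula for the largest possible spectral radius of
perfectly trained steps. It is exact up to a factor $1-O(T/n+n^{-1/2})$,
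uniformly in $\kappa$. For $\kappa>2$, it reveals a critical depth, approximately
$\frac14\sqrt\kappa\log n$ when $\kappa$ is large, which we locate to within
$O_\kappa(1)$ layers. Deeper networks always converge when repeated, and
shallower ones can diverge. The lower bound persists when the loss is taken
after several periods, minimized only approximately, or estimated from any
number of samples. It is nearly attained by Gaussian measurement matrices whose
entries have variance $1/n$ and mean slightly larger than $1/n$.
\end{abstract}

\section{Introduction}

Deep unfolding~\cite{GL} treats the iterations of an algorithm as layers of a
network and fits their parameters to data. Its simplest instance is
deep-unfolded gradient descent (DUGD), in which only the step sizes are trained.
Takabe and Wadayama~\cite{TW,TW2} studied DUGD for quadratic objectives, with the
$T$ learned steps reused cyclically after the last layer. Convergence is then
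decided by the spectral radius of one period. They proved that this radius is at
most a constant times $\sqrt{n\cdot\mathrm{MSE}}$, where $n$ is the dimension
and MSE is the mean squared error~\cite[Theorem~3.2]{TW}. This inequality is
their link between training and the Chebyshev steps, which minimize the spectral
radius over an interval of eigenvalues.

A small example shows what the link can miss. Let the Hessian have eigenvalues
$1$, $4$, and $9$ with multiplicities $150$, $60$, and $1$, and let $T=2$. The
steps that minimize the MSE are approximately $0.60$ and $0.19$. One period
multiplies the three eigenspaces by exactly
\[
10/31,\qquad -10/31,\qquad 100/31 .
\]
Starting from $1$, the MSE after successive periods is about
$0.15,\,0.52,\,5.3,\dots$. Training has reached its global optimum, and the
trained algorithm diverges. The two Chebyshev steps for the same matrix have
spectral radius $8/17$.

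Our aim is to find the full extent of this effect. We obtain the following
results.

\begin{itemize}
\item We determine the worst-case spectral radius of the learned steps. Up to a
factor $1-O(T/n+n^{-1/2})$, it equals
\begin{equation}\label{eq_intro}
\inf_{u\ge1}\ \frac{C_T(u)+\sqrt{C_T(u)^2+n-1}}
{2\,C_T\!\left(\frac{\kappa+u}{\kappa-1}\right)},
\end{equation}
where $C_T$ is the Chebyshev polynomial and $\kappa$ bounds the condition number.
\item For $\kappa>2$, we show that the depth at which training begins to
guarantee convergence is $D_\star+O_\kappa(1)$, where
\begin{equation}\label{eq_depth}
D_\star:=\frac{\log n}{2g_\star},\qquad
g_\star:=\log\frac{\sqrt{\kappa-1}+1}{\sqrt{\kappa-1}-1}.
\end{equation}
Unrolling several periods with shared parameters does not reduce the leading
term of the total depth needed.
\item We show that the divergence below $D_\star$ extends to approximate
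minimizers and to finite training sets. It also occurs in the Gaussian model
of~\cite{TW} after the entries are shifted by $\mu/n$, for any $\mu>1$.
\end{itemize}

\textbf{Related works:} Chebyshev steps go back to Young~\cite{Young}. Pedregosa
and Scieur~\cite{PS} described MSE-optimal methods by orthogonal polynomials and
computed them for the Marchenko--Pastur law. They also showed that, for a fixed
positive spectral density, these methods approach Polyak's momentum method as
$T\to\infty$~\cite{SP}. A limiting density does not register individual
eigenvalues, which determine the spectral radius. The recent sharp lower bounds
for step size schedules~\cite{LY,JH} use non-quadratic objectives and do not
concern training.

In numerical linear algebra, the MSE-optimal polynomial is a minimal residual
polynomial. Its cyclic reuse is the hybrid method of Nachtigal, Reichel, and
Trefethen~\cite{NRT}, and it is known that such reuse can fail. Our formula for
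spectra with $T+1$ points follows Greenbaum~\cite{Gr} and Liesen and
Tich\'y~\cite{LT}. The idea that an eigenvalue of weight $1/n$ stays hidden for a
number of iterations proportional to $\log n$ is familiar from the Lanczos
method~\cite{KW}. One half of our key lemma is a Remez-type inequality in terms
of capacity, for which we credit Andrievskii~\cite{An}; we prove it by Pick's
classical argument for bounded univalent functions. To our knowledge, neither the
worst case~\eqref{eq_intro} nor the threshold~\eqref{eq_depth} was known.

\section{Deep-unfolded gradient descent}

Let $\bm A$ be a Hermitian positive definite matrix of order $n$ and condition
number at most $\kappa$, where $\kappa>1$. After scaling, its eigenvalues satisfy
$1\le\lambda_1\le\dots\le\lambda_n\le\kappa$. DUGD minimizes
$\bm x^*\bm A\bm x/2$ by the iteration
\[
\bm x^{(t+1)}=(\bm I_n-\gamma_t\bm A)\bm x^{(t)},\qquad
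\gamma_{t+T}=\gamma_t\in\mathbb R .
\]
One period applies $\bm Q^{(T)}=p(\bm A)$, where
$p(\lambda):=\prod_{t=0}^{T-1}(1-\gamma_t\lambda)$. Its spectral radius is
\[
\rho(\bm Q^{(T)})=\max_i|p(\lambda_i)| .
\]
The iteration converges if this number is below one, and it diverges from almost
every initial point if the number exceeds one. The Chebyshev steps for
$[1,\kappa]$ guarantee
$\rho(\bm Q^{(T)})\le\rc:=1/C_T(\frac{\kappa+1}{\kappa-1})<1$ for every $T$.

We allow the loss to be measured after $k\ge1$ periods, so that the network has
depth $kT$, and we put $r:=2k$. The setting of~\cite{TW} is $k=1$. For an
isotropic initial point, $\mathsf E\|\bm x^{(kT)}\|_2^2$ is proportional to
\begin{equation}\label{eq_loss}
S(p):=\sum_{i=1}^n w_i\,p(\lambda_i)^r
\end{equation}
with all $w_i=1$. We use these weights unless general weights $w_i>0$ are
mentioned. By \emph{learned steps} we mean a global minimizer
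of~\eqref{eq_loss}. Given $n,T,k$, and $\kappa$, let $\rw$ be the supremum of
their spectral radius over all such matrices $\bm A$. The space of real
polynomials of degree at most $T$ is denoted by $\mathcal P_T$.

\section{Theoretical analysis}

This section has three parts. We first bound the spectral radius of the learned
steps, then construct matrices that meet the bound, and finally deduce the
critical depth.

\subsection{Spectral radius at the minimum of the loss}

Although the loss is not convex in the steps, its minimizer has a standard
description.

\begin{lemma}\label{lem_opt}
Let $w_i>0$. If $\bm A$ has at most $T$ distinct eigenvalues, the learned steps
give $\bm Q^{(T)}=\bm 0$. Otherwise, their polynomial is the unique
$p\in\mathcal P_T$ with $p(0)=1$ and
\begin{equation}\label{eq_orth}
\sum_i w_i\,p(\lambda_i)^{r-1}\lambda_i^{\,j}=0\qquad(j=1,\dots,T),
\end{equation}
and it has $T$ simple zeros in $(\lambda_1,\lambda_n)$.
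\end{lemma}

\begin{proof}
In the first case, the reciprocals of the eigenvalues give zero loss. In the
second, $S$ is strictly convex and coercive on $\{p\in\mathcal P_T:p(0)=1\}$, so
\eqref{eq_orth} characterizes its minimizer there. Suppose that this minimizer
changes sign at fewer than $T$ points of $(\lambda_1,\lambda_n)$, and let $f$ be
the monic polynomial with these points as simple zeros. The nonzero terms of
$\sum_iw_ip(\lambda_i)^{r-1}\lambda_if(\lambda_i)=0$ have a common sign. Thus $p$
vanishes at every eigenvalue, which is impossible. Hence $p$ has $T$ simple zeros
in $(\lambda_1,\lambda_n)$, and their reciprocals are step sizes that realize it.
\end{proof}

The learned polynomial is therefore optimal among all $p\in\mathcal P_T$ with
$p(0)=1$. Adding trainable momentum that is reset after each period would lead to
the same matrix $\bm Q^{(T)}$.

For real $u\ge1$ and $n\ge1$, define
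\[
M(u):=C_T(u),\qquad N(u):=C_T\!\left(\frac{\kappa+u}{\kappa-1}\right),\qquad
c_r:=\max_{v\ge0}v^{r-1}(1-v)=\frac1r\left(1-\frac1r\right)^{r-1}.
\]
Let $s(u)\ge M(u)$ be the solution of
\begin{equation}\label{eq_s}
s^{r-1}\bigl(s-M(u)\bigr)=(n-1)c_r,\qquad\text{and put}\qquad
\rho^\star(n):=\inf_{u\ge1}\frac{s(u)}{N(u)} .
\end{equation}
The function $\rho^\star$ is nondecreasing. For $k=1$ it is the
expression~\eqref{eq_intro}.

\begin{thm}\label{thm_upp}
For any weights $w_i>0$, the learned polynomial satisfies
$|p(\lambda_i)|\le\rho^\star\bigl(\sum_jw_j/w_i\bigr)$ for every $i$. In
particular, $\rw\le\rho^\star(n)$.
\end{thm}

For $k=1$, the inequality of~\cite{TW} and a comparison of losses give
$\rw\le\sqrt n\,\rc$. The choice $u=1$ in Theorem~\ref{thm_upp} gives
$\frac12(1+\sqrt n)\rc$, which also follows from the usual bound on the
$\ell_\infty$ norm of an orthogonal projection. The choices $u>1$ rest on the
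following extremal property of Chebyshev polynomials.

\begin{lemma}\label{lem_key}
Let $u\ge1$, $1\le x_0<\dots<x_T\le\kappa$, and $P\in\mathcal P_T$. Suppose that
$(-1)^jP(x_j)\ge1$ for all $j$ and that $|P(x_j)|\ge M(u)$ for at least one $j$.
Then $P(0)\ge N(u)$.
\end{lemma}

The lemma says that one large oscillation raises $P(0)$ least when it is placed
at the right end of the interval. To prove Theorem~\ref{thm_upp}, we use a linear
program to reduce the spectrum to $T+1$ points without changing the learned
polynomial, and then apply the lemma at these points. Both proofs are in
Appendix~\ref{app_upp}.

\subsection{Extremal spectrum}

The bound is attained up to lower-order terms, with an error that does not depend
on $\kappa$.

\begin{thm}\label{thm_low}
If $n>\max\{T+1,2^r\}$, then
\[
\left(1-\frac{T}{n-1}\right)\left(1-\frac{2}{n^{1/r}}\right)\rho^\star(n)
\ \le\ \rw\ \le\ \rho^\star(n).
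\]
The lower bound holds for a diagonal matrix with $T+1$ distinct eigenvalues.
\end{thm}

In this matrix, $n-1$ eigenvalues lie at the first $T$ extremal points of a
shifted Chebyshev polynomial. One simple eigenvalue lies to their right. Its
position and the other multiplicities are chosen in Appendix~\ref{app_low}.

The infimum can be removed at the cost of a factor of two. For $h\ge0$, define
$g(h)>0$ by
\begin{equation}\label{eq_g}
\cosh g(h)=\frac{\kappa+\cosh h}{\kappa-1}.
\end{equation}
Differentiating and using $\kappa-1=(\cosh h+1)/(\cosh g-1)$, we find
\begin{equation}\label{eq_gp}
g'(h)=\tanh\frac h2\,\tanh\frac{g(h)}2 .
\end{equation}

\begin{prop}\label{prop_closed}
For real $n\ge2$, put $B:=(n-1)^{1/r}$ and define $\bar h\ge0$ by
$\cosh T\bar h=B$. Then
\[
\frac{B}{2\cosh Tg(\bar h)}\le\rho^\star(n)\le\frac{2B}{\cosh Tg(\bar h)} .
\]
\end{prop}

\begin{proof}
Write $u=\cosh h$, so that $M=\cosh Th$ and $N=\cosh Tg(h)$. Since
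$2^{-r}\le c_r\le1$, equation~\eqref{eq_s} gives $\max\{M,B/2\}\le s\le M+B$.
Taking $h=\bar h$ proves the upper bound. By~\eqref{eq_gp}, $N$ is nondecreasing
in $h$. So is $M/N$, whose logarithmic derivative is
$T(\tanh Th-g'\tanh Tg)\ge0$. For the lower bound, use $s\ge B/2$ when
$h\le\bar h$ and $s\ge M$ when $h\ge\bar h$.
\end{proof}

For example, let $k=1$, let $n$ be large, and suppose that $\log^2n\le T\le n/2$.
Then $T(g(\bar h)-g(0))\le T\bar h^2/4\le1$, and $\rw$ is within absolute constant
factors of $\sqrt n\,\rc$. The factor $\sqrt n$ in~\cite[Theorem~3.2]{TW} is thus
necessary even at the global minimum of the loss.

\subsection{Convergence analysis}

If $\kappa\le2$, the learned steps always converge. Indeed, by
Lemma~\ref{lem_opt}, either $\bm Q^{(T)}=\bm 0$ or all steps lie in
$(1/\kappa,1)$. For larger $\kappa$, the answer depends on the depth.

\begin{thm}\label{thm_depth}
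Let $\kappa>2$ and $n\ge2$, and let $g_\star$ be as in~\eqref{eq_depth}.

(a) If $Tg_\star\ge\dfrac{\log n}{2k}+3\,\dfrac{\kappa-1}{\kappa-2}$, then
$\rw<1/2$.

(b) If $n>T+1+(\kappa-2)\cosh^{2k}(Tg_\star)$, then $\rw>1$.
\end{thm}

The proof is in Appendix~\ref{app_depth}. For $k=1$, the two parts place the
transition at $T=D_\star+O_\kappa(1)$. For every $k$, part~(b) applies as soon as
\[
kT\le D_\star-\frac{\log\kappa}{2g_\star}\qquad\text{and}\qquad n\ge\kappa(T+1).
\]
Training on several periods therefore requires essentially the same total depth.

The number $e^{-g_\star}$ is the Chebyshev rate for condition number $\kappa-1$.
The shift by one has a simple cause. The Chebyshev polynomial of $[1,\kappa-1]$
has the same modulus at $0$ and at $\kappa$, so an isolated eigenvalue at $\kappa$
is on the border of being amplified.

In short, Chebyshev steps converge for every period, whereas MSE training
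guarantees convergence only at a depth that grows with the dimension.

\section{Inexact training of DUGD}

In practice, the loss is neither known nor minimized exactly. We now show that
this leaves the leading term of the critical depth unchanged. From here on, $k=1$.

\subsection{Approximate minimizers}

A single isolated eigenvalue can be removed by spending one step on it. With a
group of isolated eigenvalues, convergence has an exponential price.

\begin{thm}\label{thm_robust}
Fix $\kappa>2$ and $0<\epsilon<1$. There is $c>0$ such that, for all large $n$ and
all $1\le T\le(1-\epsilon)D_\star$, some diagonal matrix with spectrum in
$[1,\kappa]$ has the following property. Every step sequence with
$\rho(\bm Q^{(T)})\le1$ satisfies
\[
S(p)\ge\frac{e^{cT}}{32(T+1)}\,\min S .
\]
\end{thm}

When $T$ is a fixed fraction of $D_\star$, this factor grows as a power of $n$.
Any optimizer that comes closer than this to the minimum loss returns divergent
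steps.

\subsection{Finite training data}

Suppose that $\bm A$ is real and that the steps minimize the empirical MSE over
$N_{\mathrm s}\ge1$ independent standard Gaussian initial points.

\begin{thm}\label{thm_sample}
Fix $\kappa>2$ and $0<\epsilon<1$. For large $n$, each of the following statements
holds with probability $1-O_{\kappa,\epsilon}(1/T)$, uniformly in $N_{\mathrm s}$.

(a) If $T\ge(1+\epsilon)D_\star$ and $\bm A$ is any given matrix with spectrum in
$[1,\kappa]$, then $\rho(\bm Q^{(T)})<1$.

(b) If $T\le(1-\epsilon)D_\star$ and $\bm A$ is the matrix of
Theorem~\ref{thm_robust}, then $\rho(\bm Q^{(T)})>1$.
\end{thm}

One sample suffices above the critical depth, and no number of samples suffices
below it. Both theorems are proved in Appendix~\ref{app_inexact}.

\section{Application to Gaussian measurement matrices}

The experiments of~\cite{TW} use $\bm A=\bm H^{\mathsf T}\bm H$, where
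$\bm H\in\mathbb R^{m\times n}$ has independent centered Gaussian entries of
variance $1/n$. We give the entries a mean of order $1/n$, which is much smaller
than their standard deviation. Here we do not rescale $\bm A$, as scaling has no
effect on the learned matrix $\bm Q^{(T)}$.

\begin{thm}\label{thm_gauss}
Fix $\alpha>1$, $\mu\ge0$, and $0<\epsilon<1$. Let $m=\alpha n$, and let the
entries of $\bm H$ be independent with law $\mathcal N(\mu/n,1/n)$. With
probability tending to one as $n\to\infty$, the steps learned for
$\bm A=\bm H^{\mathsf T}\bm H$ behave as follows.

(a) If $\mu<1$ and $T$ is fixed, then $\rho(\bm Q^{(T)})<1$.

(b) If $\mu>1$, then $\rho(\bm Q^{(T)})>1$ simultaneously for all
$1\le T\le(1-\epsilon)\log n/\log(\alpha\mu^2)$.
\end{thm}

The proof is in Appendix~\ref{app_gauss}. As $\mu\downarrow1$, the limiting
condition number tends to $\kappa=1+(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$, for which
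$D_\star=\log n/\log\alpha$. These random matrices therefore come arbitrarily close
to the worst-case critical depth, including its leading constant.

\section{Concluding remarks}

We found the worst-case spectral radius of MSE-trained step sizes and the depth at
which they become safe to repeat. The agreement between learned steps and Chebyshev
steps reported in~\cite{TW} depends on the spectrum used there. It is not a
consequence of loss minimization, and one additional eigenvalue can turn
acceleration into divergence.

Two questions are left open. The first is the critical depth for losses that also
penalize the intermediate layers, where the order of the steps matters. The second
is the analogue of~\eqref{eq_intro} for normal matrices with complex spectrum.

\appendices

\section{Proof of Theorem~\ref{thm_upp}}\label{app_upp}

For nodes $0<x_0<\dots<x_T$, Lagrange interpolation gives
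\begin{equation}\label{eq_lag}
f(0)=\sum_{j=0}^T(-1)^j\ell_jf(x_j)\quad(f\in\mathcal P_T),\qquad
\ell_j:=\prod_{i\ne j}\frac{x_i}{|x_i-x_j|}.
\end{equation}
Note that $\ell_0\ge1$.

We also use two classical facts about a function $f$ that is analytic in the unit
disk with $f(0)=0$ and $f'(0)\ne0$~\cite[Chapter~2]{Du}. If
$\operatorname{Re}(\zeta f'/f)>0$, then $f$ is starlike, and hence univalent. If
$f$ is univalent, then Koebe's growth theorem gives
$|f(\zeta)|\ge|f'(0)|\,|\zeta|/(1+|\zeta|)^2$.

\begin{proof}[Proof of Lemma~\ref{lem_key}]
For each $\phi\in(0,\pi)$, the polynomial $P-\cos\phi$ has a zero in every interval
$(x_{j-1},x_j)$. Thus $P$ has degree $T$. Let $a$ be the modulus of its leading
coefficient, and put $\beta:=(2a)^{1/T}$. Let $\nu$ be the probability measure on
$[1,\kappa]$ obtained by drawing $\phi$ uniformly and then one of these $T$ zeros
uniformly. Recall that
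\[
\frac1\pi\int_0^\pi\log|w-\cos\phi|\,d\phi=\log\bigl|w+\sqrt{w^2-1}\bigr|-\log2,
\]
where the root is chosen so that $|w+\sqrt{w^2-1}|\ge1$. It follows that
\begin{equation}\label{eq_green}
G(z):=\frac1T\log\Bigl|P(z)+\sqrt{P(z)^2-1}\Bigr|
=\log\beta+\int\log|z-t|\,d\nu(t).
\end{equation}
The function $G$ is continuous and nonnegative on $\mathbb C$. At real points where
$|P|\ge1$, we have $|P|=C_T(\cosh G)$. We shall prove that
\begin{equation}\label{eq_two}
\frac{\cosh G(x)+1}{\kappa-1}\ \le\ \frac\beta2\ \le\ \cosh G(0)-1
\qquad(1\le x\le\kappa).
\end{equation}

\emph{The right inequality.} For $\operatorname{Re}w>0$ and $t\ge1$, the number
$t-1+w^2$ avoids $(-\infty,0]$. Hence
\[
\Gamma(w):=\log\beta+\int\log(t-1+w^2)\,d\nu(t)
\]
is analytic in the right half-plane. It satisfies
$\operatorname{Re}\Gamma(w)=G(1-w^2)\ge0$ and $|\operatorname{Im}\Gamma|<\pi$.
Therefore
\[
V:=\operatorname{Re}\sinh(\Gamma/2)
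=\sinh(\operatorname{Re}\Gamma/2)\cos(\operatorname{Im}\Gamma/2)
\]
is harmonic and nonnegative. Harnack's inequality in the half-plane gives
$V(w)\le wV(1)$ for real $w\ge1$. Since $V(w)/w\to\sqrt\beta/2$ as $w\to+\infty$,
we get $\sinh(G(0)/2)\ge\sqrt\beta/2$. This is the right inequality.

\emph{The left inequality.} Put
$z(\zeta):=\frac{\kappa+1}2+\frac{\kappa-1}4(\zeta+\zeta^{-1})$. Let $\sigma$ be the
conjugation-invariant probability measure on the unit circle whose image under $z$
is $\nu$. For $|\eta|=1$,
\[
z(\zeta)-z(\eta)=\frac{\kappa-1}{4\zeta}(1-\zeta\eta)(1-\zeta\bar\eta).
\]
In the unit disk, define
\[
f(\zeta):=\frac{4\zeta}{\beta(\kappa-1)}
\exp\left(-2\int\log(1-\zeta\eta)\,d\sigma(\eta)\right).
\]
By~\eqref{eq_green}, $|f(\zeta)|=e^{-G(z(\zeta))}\le1$, so $f$ maps the open disk
into itself. It is univalent because
\[
\operatorname{Re}\frac{\zeta f'(\zeta)}{f(\zeta)}
=\int\operatorname{Re}\frac{1+\zeta\eta}{1-\zeta\eta}\,d\sigma(\eta)>0 .
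\]
Fix $\zeta\ne0$, and choose $|\tau|=1$ with $\tau f(\zeta)=|f(\zeta)|$. The map
$w\mapsto w/(1+\tau w)^2$ is univalent in the disk. Applying the growth theorem to
$f/(1+\tau f)^2$ gives
\[
\frac1{2+2\cosh G(z(\zeta))}=\frac{|f(\zeta)|}{(1+|f(\zeta)|)^2}
\ge\frac4{\beta(\kappa-1)}\cdot\frac{|\zeta|}{(1+|\zeta|)^2}.
\]
Letting $\zeta$ tend to a point of the circle that $z$ maps to $x$ proves the left
inequality.

By assumption, $\cosh G(x_j)\ge u$ for some $j$. Hence~\eqref{eq_two} gives
$\cosh G(0)\ge(\kappa+u)/(\kappa-1)$. Finally, $P(0)\ge1$ by~\eqref{eq_lag}, so
$P(0)=C_T(\cosh G(0))\ge N(u)$.
\end{proof}

We next solve the optimality equations on $T+1$ nodes. Suppose that $p(0)=1$ and
that~\eqref{eq_orth} holds for nodes $x_0<\dots<x_T$ with positive weights
$\omega_0,\dots,\omega_T$. The functional
$f\mapsto\sum_j\omega_jp(x_j)^{r-1}f(x_j)$ on $\mathcal P_T$ vanishes whenever
$f(0)=0$. It therefore equals $Zf(0)$ for a constant $Z$. Taking $f=p$ and comparing
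with~\eqref{eq_lag}, we obtain
\begin{equation}\label{eq_nodes}
\omega_j\,p(x_j)^{r-1}=(-1)^jZ\ell_j,\qquad Z=\sum_j\omega_j\,p(x_j)^r>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_upp}]
Fix $i$ with $p(\lambda_i)\ne0$, and put $n_i:=\sum_jw_j/w_i$. Keeping $p$ fixed,
consider the probability vectors $\bm w'$ that satisfy~\eqref{eq_orth} in place of
$\bm w$. They form a polytope defined by nonnegativity and $T+1$ linear equations,
and this polytope contains the normalization of $\bm w$.

Choose a vertex that maximizes $w'_i$, so that $w'_i\ge1/n_i$. The columns of the
constraint matrix in the support of a vertex are linearly independent. Hence the
support has at most $T+1$ indices, and their eigenvalues are distinct. The numbers
$w'_jp(\lambda_j)^{r-1}$ are not all zero, and they annihilate
$\lambda,\dots,\lambda^T$. By the Vandermonde determinant, at least $T+1$ of them
are nonzero. The support thus gives exactly $T+1$ nodes $x_0<\dots<x_T$, with weights
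$\omega_j$ that sum to one and satisfy~\eqref{eq_nodes}. Let $x_d=\lambda_i$.

Fix $u\ge1$. Let $P\in\mathcal P_T$ satisfy $(-1)^dP(x_d)=M$ and $(-1)^jP(x_j)=1$
for $j\ne d$. Lemma~\ref{lem_key}, \eqref{eq_lag}, and~\eqref{eq_nodes} give
\[
ZN\le ZP(0)=M\omega_d|p(x_d)|^{r-1}+\sum_{j\ne d}\omega_j|p(x_j)|^{r-1}.
\]
Multiply by $N^{r-1}$, and set $v_j:=N|p(x_j)|$. The left side becomes
$\sum_j\omega_jv_j^r$. Thus
\[
\omega_d\,v_d^{r-1}(v_d-M)\le\sum_{j\ne d}\omega_j\,v_j^{r-1}(1-v_j)
\le(1-\omega_d)c_r .
\]
Since $\omega_d\ge1/n_i$, we get $v_d^{r-1}(v_d-M)\le(n_i-1)c_r$. Hence
$|p(\lambda_i)|\le s(u)/N(u)$, with $n_i$ in place of $n$ in~\eqref{eq_s}. Taking the
infimum over $u$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm_low}}\label{app_low}

We first construct a family of matrices, assuming only that $n>T+1$. For
$u>\cos(\pi/T)$, put $\bar u:=\max\{u,1\}$ and
$\lambda(z):=1+(\kappa-1)(z+1)/(\bar u+1)$. Take the nodes
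\[
x_j:=\lambda\bigl(-\cos(j\pi/T)\bigr)\quad(0\le j<T),\qquad x_T:=\lambda(u).
\]
They are increasing, lie in $[1,\kappa]$, and depend continuously on $u$. Write
$\ell:=\ell_T$ and $\Lambda:=\sum_{j<T}\ell_j$. In this appendix, $M$, $N$, and $s$
are evaluated at $\bar u$. The map $\lambda(z)$ vanishes at
$z=-(\kappa+\bar u)/(\kappa-1)$. Applying~\eqref{eq_lag} to
$f(\lambda(z))=C_T(-z)$ therefore gives
\begin{equation}\label{eq_line}
\Lambda+C_T(u)\,\ell=N .
\end{equation}

Give $x_T$ multiplicity one. Give the other nodes integer multiplicities
$m_j\ge(n-1-T)\ell_j/\Lambda$ with sum $n-1$. This is possible because rounding up
$T$ numbers adds at most $T$ to their sum. By~\eqref{eq_nodes}, the learned polynomial
has sign $(-1)^j$ at $x_j$, and $|p(x_j)/p(x_T)|^{r-1}=\ell_j/(m_j\ell)$ for $j<T$.
Equation~\eqref{eq_lag} gives $\sum_j\ell_j|p(x_j)|=1$. Consequently,
\begin{equation}\label{eq_example}
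\frac1{|p(x_T)|}
=\ell+\sum_{j<T}\ell_j\left(\frac{\ell_j}{m_j\ell}\right)^{\frac1{r-1}}
\le\ell+\Lambda\left(\frac{\Lambda}{(n-1-T)\ell}\right)^{\frac1{r-1}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_low}]
Put $K:=1+r(s(1)-1)$. At $u=1$, equation~\eqref{eq_s} reads
\[
n-1=(K-1)\left(1+\frac K{r-1}\right)^{r-1}.
\]
The right side increases with $K\ge1$. At $K=n^{1/r}>2$ it is at most $n-1$: there is
equality for $r=2$, and $1+K/(r-1)\le K$ for $r\ge4$. Hence $K\ge n^{1/r}>2$.

We claim that $u$ can be chosen so that
\begin{equation}\label{eq_choice}
\Lambda/\ell=r(s-M).
\end{equation}
As $u\downarrow\cos(\pi/T)$, we have $\ell\to\infty$ and $C_T(u)\to-1$.
By~\eqref{eq_line}, the left side of~\eqref{eq_choice} tends to $1$, while the right
side equals $K-1>1$. As $u\to\infty$, the right side tends to zero. The left side stays
bounded away from zero, because $\Lambda\ge1$ and $\ell\to(\kappa-1)^{-T}$. The claim
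follows by continuity.

Equations~\eqref{eq_s} and~\eqref{eq_choice} give
\[
\frac{\Lambda}{(n-1)\ell}=\left(\frac{1-1/r}{s}\right)^{r-1},\qquad
\ell s=\ell M+\frac\Lambda r .
\]
Substituting in~\eqref{eq_example}, we get
\[
\left(1-\frac T{n-1}\right)\frac1{|p(x_T)|}
\le\ell+\frac{(1-1/r)\Lambda}{s}=\frac{\Lambda+M\ell}{s}.
\]
If $u\ge1$, the last numerator equals $N$ by~\eqref{eq_line}. If $u<1$, then $M=1$, and
we have $\Lambda+\ell\le N+2\ell$ and $\Lambda+\ell=K\ell$. In both cases,
$\Lambda+M\ell\le N/(1-2/K)$. Since $s/N\ge\rho^\star(n)$ and $K\ge n^{1/r}$, the lower
bound follows. The upper bound is Theorem~\ref{thm_upp}.
\end{proof}

\section{Proof of Theorem~\ref{thm_depth}}\label{app_depth}

\begin{proof}
We have $\tanh^2(g_\star/2)=1/(\kappa-1)$ and $\cosh g_\star=\kappa/(\kappa-2)$.
By~\eqref{eq_g}, $g(g_\star)=g_\star$.

(a) Put $\theta:=(\kappa-2)/(\kappa-1)$. By~\eqref{eq_gp}, $g'\le1/(\kappa-1)$ on
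$[0,g_\star]$. Hence $g(h)-h\ge\theta(g_\star-h)$ on this interval. In
Proposition~\ref{prop_closed}, $T\bar h\le\log(2n^{1/r})$. Thus, whenever
$Tg_\star\ge\log(2n^{1/r})$,
\begin{equation}\label{eq_decay}
\rho^\star(n)\le4e^{-T(g(\bar h)-\bar h)}
\le4\left(2n^{1/r}e^{-Tg_\star}\right)^{\theta}.
\end{equation}
Under the hypothesis of~(a), this is at most $8e^{-3}<1/2$. Now apply
Theorem~\ref{thm_upp}.

(b) Use the matrix of Appendix~\ref{app_low} with $u=\kappa/(\kappa-2)$. Then
$M=N=\cosh Tg_\star$, and $\lambda(z)$ maps $[-1,1]$ onto $[1,\kappa-1]$. We have
$x_0=1$ and $x_T=\kappa$, and the remaining nodes are symmetric about $\kappa/2$. Hence
\[
\ell=\prod_{j<T}\frac{x_j}{\kappa-x_j}=\frac1{\kappa-1},\qquad \Lambda=M(1-\ell).
\]
Inequality~\eqref{eq_example} and the hypothesis of~(b) now give
\[
\frac1{|p(\kappa)|}\le\ell+(1-\ell)
\left(\frac{(\kappa-2)M^r}{n-1-T}\right)^{\frac1{r-1}}<1 . \qedhere
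\]
\end{proof}

\section{Proofs of Theorems~\ref{thm_robust} and~\ref{thm_sample}}\label{app_inexact}

\begin{proof}[Proof of Theorem~\ref{thm_robust}]
For $I=[1,b]$, let $G(\lambda):=\log|z+\sqrt{z^2-1}|$, where $z=(2\lambda-b-1)/(b-1)$.
This is the Green function of the complement of $I$. At $b=\kappa-1$, we have
$G(\kappa)=g_\star$. Fix $b\in(1,\kappa-1)$ so close to $\kappa-1$ that
$(1-\epsilon)G(\kappa)<g_\star$. Fix $a\in(b+1,\kappa)$, and put $J:=[a,\kappa]$. Then
$G(a)>G(b+1)=G(0)$.

In each of $I$ and $J$, take as nodes the $T+1$ zeros of the shifted Chebyshev
polynomial of degree $T+1$. Put one eigenvalue at each node of $J$. Distribute the other
eigenvalues as evenly as possible over the nodes of $I$. For large $n$, each of these
has multiplicity at least $n/(2(T+1))$.

If $f=\sum_{j\le T}a_jC_j$, discrete orthogonality shows that the sum of $f^2$ over the
zeros of $C_{T+1}$ is $(T+1)(a_0^2+\frac12\sum_{j\ge1}a_j^2)$. By the Cauchy--Schwarz
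inequality, on either interval we therefore have
\begin{equation}\label{eq_norming}
\max f^2\le2\sum_{\text{nodes}}f^2\qquad(f\in\mathcal P_T).
\end{equation}

The polynomial of the Chebyshev steps for $I$ has modulus at most
$2e^{T(G(\lambda)-G(0))}$. By the choice of $b$, we have
$e^{2TG(\kappa)}\le n^{1-\epsilon'}$ for a fixed $\epsilon'>0$. For large $n$, it follows
that
\[
\min S\le4e^{-2TG(0)}\bigl(n+(T+1)e^{2TG(\kappa)}\bigr)\le8ne^{-2TG(0)}.
\]
Now let $p$ come from steps with $\rho(\bm Q^{(T)})\le1$, and put
$E:=32(T+1)S(p)/\min S$. By~\eqref{eq_norming},
\[
\max_Ip^2\le\frac{4(T+1)}{n}S(p)\le Ee^{-2TG(0)},\qquad
\max_Jp^2\le2(T+1)\le E .
\]
The function $\log|p|-TG+TG(0)$ is subharmonic and bounded above outside $I\cup J$, and
it vanishes at $0$. It is at most $\frac12\log E$ on $I$ and at most
$\frac12\log E-T(G(a)-G(0))$ on $J$. Let $\omega>0$ be the harmonic measure of $J$ at $0$
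in the complement of $I\cup J$ in the Riemann sphere. The two-constants
theorem~\cite[Section~4.3]{Ra} bounds the value at $0$ by the average of these two
bounds with weights $1-\omega$ and $\omega$. Hence $E\ge e^{cT}$ with
$c:=2\omega(G(a)-G(0))$. This constant depends only on $\kappa$ and $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sample}]
The empirical loss is proportional to~\eqref{eq_loss} with $r=2$ and independent weights
$w_i\sim\chi^2_{N_{\mathrm s}}/N_{\mathrm s}$. The average $\bar w$ of any fixed set of
weights has law $\chi^2_d/d$ for some $d\ge1$. For $0<x\le1$, Chernoff's bound gives
$\Pr(\bar w\le x)\le(xe^{1-x})^{d/2}\le\sqrt{ex}$. With Markov's inequality, this yields
\begin{equation}\label{eq_weights}
\Pr\bigl(\bar w\notin[T^{-4},T^2]\bigr)\le3T^{-2}.
\end{equation}

(a) We may assume that $\bm A$ has more than $T$ distinct eigenvalues. Select $T+1$ of
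them that maximize the modulus of the Vandermonde determinant. Their Lagrange
polynomials have modulus at most one on the spectrum. Thus $\rho(\bm Q^{(T)})$ is at most
$T+1$ times the largest value of $|p|$ at a selected eigenvalue.

With probability $1-O(1/T)$, the $T+1$ corresponding weights are at least $T^{-4}$, and
$\sum_iw_i\le nT^2$. Theorem~\ref{thm_upp} then gives
$\rho(\bm Q^{(T)})\le(T+1)\rho^\star(nT^6)$. Since $\sqrt n\le e^{Tg_\star/(1+\epsilon)}$,
this bound tends to zero by~\eqref{eq_decay}.

(b) Apply~\eqref{eq_weights} to each of the $2(T+1)$ eigenspaces. With probability
$1-O(1/T)$, the weighted loss of every polynomial lies between $T^{-4}$ and $T^2$ times
its unweighted loss. The empirical minimizer then has unweighted loss at most
$T^6\min S$. Once $T$ exceeds a constant depending on $\kappa$ and $\epsilon$,
Theorem~\ref{thm_robust} forces $\rho(\bm Q^{(T)})>1$. Smaller $T$ are covered by the
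constant in the probability bound.
\end{proof}

\section{Proof of Theorem~\ref{thm_gauss}}\label{app_gauss}

Put $\lambda_\pm:=(\sqrt\alpha\pm1)^2$ and
$z(\lambda):=(\lambda-1-\alpha)/(2\sqrt\alpha)$. Then $z(0)=-\cosh h_0$, where
$h_0:=\frac12\log\alpha$. Let $\nu$ be the Marchenko--Pastur law, with density
$\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$ on $[\lambda_-,\lambda_+]$.

With $\bm e:=m^{-1/2}(1,\dots,1)^{\mathsf T}$, write
\[
\bm A=\bm W+(\bm H^{\mathsf T}\bm e)(\bm H^{\mathsf T}\bm e)^{\mathsf T},\qquad
\bm W:=\bm H^{\mathsf T}(\bm I_m-\bm e\bm e^{\mathsf T})\bm H .
\]
The matrix $\bm W$ is a central Wishart matrix with $m-1$ degrees of freedom. We use three
known results.
\begin{itemize}
\item With probability tending to one, the spectrum of $\bm W$ lies in
$I_n:=[\lambda_--n^{-1/3},\lambda_++n^{-1/3}]$~\cite[Theorem~II.13]{DS}.
\item The Kolmogorov distance between the spectral distribution of $\bm W$ and $\nu$ is
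$O(n^{-1/2})$ in probability~\cite{GT}.
\item In probability, $\lambda_n\to1+\alpha+\alpha\mu^2+\mu^{-2}$ if $\mu>\alpha^{-1/4}$,
and $\lambda_n\to\lambda_+$ otherwise~\cite{BN}. This is the formula for the largest
singular value applied to $\bm H/\sqrt\alpha$, which is a centered Gaussian matrix with
entry variance $1/m$ plus a rank-one matrix of norm $\mu$.
\end{itemize}
By interlacing, with probability tending to one, the measure
$\hat\nu:=\frac1n\sum_{i<n}\delta_{\lambda_i}$ is supported in $I_n$, and its distribution
function is within $n^{-1/3}$ of that of $\nu$. We work on this event. Constants below
depend only on $\alpha$, $\mu$, and $\epsilon$.

Let $K$ be the reproducing kernel of $\mathcal P_T$ in $L^2(\nu)$, and let $U_j$ be the
Chebyshev polynomials of the second kind. The polynomial $K(\cdot,0)$ is orthogonal to
$\mathcal P_{T-1}$ for the semicircle measure $\lambda\,d\nu$. Thus, as in~\cite{PS}, the
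MSE-optimal polynomial for $\nu$ is
\begin{equation}\label{eq_mp}
\frac{K(\lambda,0)}{K(0,0)}=\frac{U_T(z(\lambda))}{U_T(z(0))}.
\end{equation}
The measures $\nu$ and $\lambda\,d\nu$ are within constant factors of each other, so
\begin{equation}\label{eq_diag}
K(\lambda,\lambda)\asymp\sum_{j\le T}U_j(z(\lambda))^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_gauss}]
(a) The spectral moments of $\bm A$ converge to those of $\nu$. For fixed $T$, the learned
polynomial therefore converges to~\eqref{eq_mp}. Since $\mu<1$, there is a fixed
$h\in(0,h_0)$ such that, with probability tending to one, $|z(\lambda_i)|\le\cosh h$ for
all $i$. Hence $\rho(\bm Q^{(T)})\le U_T(\cosh h)/U_T(\cosh h_0)+o(1)<1$.

(b) All estimates are uniform in the stated range, where $T=O(\log n)$.
By~\eqref{eq_diag}, $K(\lambda,\lambda)=O(T^3)$ on $I_n$. Thus
$\max_{I_n}f^2=O(T^3)\int f^2d\nu$ for $f\in\mathcal P_T$. The total variation of $f^2$ on
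$I_n$ is at most $2T\max_{I_n}f^2$. Integration by parts gives
\[
\left|\int f^2d\hat\nu-\int f^2d\nu\right|\le\delta\int f^2d\nu,\qquad
\delta=O(T^4n^{-1/3})=o(1).
\]
Inverting the Gram matrix, we find that the kernel $\hat K$ of $\hat\nu$ satisfies
\begin{equation}\label{eq_pert}
|\hat K(x,y)-K(x,y)|\le2\delta\sqrt{K(x,x)K(y,y)} .
\end{equation}

Write $z(\lambda_n)=\cosh h$. Then $h\to h_0+2\log\mu>h_0$ in probability.
Equations~\eqref{eq_mp} and~\eqref{eq_diag} give
\[
K(0,0)\asymp e^{2Th_0},\qquad K(\lambda_n,\lambda_n)\asymp e^{2Th},\qquad
|K(\lambda_n,0)|\asymp e^{T(h+h_0)} .
\]
By~\eqref{eq_pert}, replacing $K$ by $\hat K$ changes these three numbers by factors
$1+o(1)$.

The learned polynomial is $\tilde K(\cdot,0)/\tilde K(0,0)$, where $\tilde K$ is the kernel
of $\hat\nu+\frac1n\delta_{\lambda_n}$. The Sherman--Morrison formula gives
\[
\tilde K(\lambda_n,0)=\frac{\hat K(\lambda_n,0)}{1+\hat K(\lambda_n,\lambda_n)/n},\qquad
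\tilde K(0,0)\le\hat K(0,0).
\]
It follows that
\[
\rho(\bm Q^{(T)})\ge(1-o(1))\,
\frac{U_T(\cosh h)/U_T(\cosh h_0)}{1+O(e^{2Th}/n)} .
\]
The right side is at least a positive constant times
$\min\{e^{T(h-h_0)},\,ne^{-T(h+h_0)}\}$. Since $h+h_0\to\log(\alpha\mu^2)$, the second term
is at least $n^{\epsilon/2}$ with probability tending to one. This proves the claim for all
$T$ above a fixed constant. For each of the finitely many remaining $T$, the right side
converges to $U_T(\cosh(h_0+2\log\mu))/U_T(\cosh h_0)>1$.
\end{proof}

\end{document}
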